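# Inference in Series Regression after Specification Searches without a Candidate Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence intervals protect against specification search when the candidate models are listed in advance. This paper constructs intervals that need no list. Starting from a fixed baseline regression, the researcher may invent each new term after seeing all earlier coefficient estimates, by an undisclosed rule, and may delete any added terms. The critical value has a closed form. If $D$ of $J$ added terms are deleted, $1\le D=o(J)$, its square is at most $(2+o(1))D\log(J/D)+\log R$, where $R$ is a variance inflation factor computed from the regressors. Neither constant can be reduced. If nothing is ever deleted, $\log R$ can be replaced by a multiple of $\log\log R$; after one deletion it cannot. Coverage holds in finite samples for normal errors with known variance. For independent errors with smooth densities and six moments, it holds asymptotically if the sum of squared leverages tends to zero and the regression is weighted accurately enough. Examples show that both requirements are needed. With i.i.d. errors and a consistent baseline containing an intercept, the variance may be unknown and the search may also use classical standard errors and information criteria.

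*Keywords:* Series regression, Specification search, Post-selection inference, Data-dependent regressors, Gaussian approximation.

*JEL classification:* C12, C14, C52.

## 1 Introduction

Let independent observations follow the regression model
$$
y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0, \tag{1.1}
$$
and let the object of interest $\theta_0$ be a linear functional of $g_0$, such as its value or derivative at a point. The partially linear model $y_i=\theta_0w_i+g_0(x_i)+\varepsilon_i$ is treated at the same time. A series estimator of $\theta_0$ requires a choice of terms, which is usually made after several regressions have been run. Kang (2019) corrects for this by using a quantile of the largest *t*-statistic over a candidate set $\mathcal K_n$. Both the basis and $\mathcal K_n$ must be fixed in advance, and his Remark 2.1 leaves data-dependent candidate sets open.

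In applications, even the basis may depend on the data. A researcher plots a fitted curve, places a knot where it bends, tries an interaction suggested by a large coefficient, and drops it again. Leamer (1978) called such models data-instigated. A simultaneous interval would have to cover every model she might have tried under other outcomes, and these models are unknown. Using only the models actually estimated can give coverage tending to zero (Remark 4.1).

This paper provides intervals that do not require knowing the search rule or its range. Each new term may be any function of the covariates that is linearly independent of the earlier terms, chosen after seeing all earlier coefficient estimates. A specification consists of the first $K$ terms tried, less a set $S$ of deleted non-baseline terms. Its critical value is
$$
c(K,S)=\Big\{q_{|S|+3}\big(\alpha\,\pi(S)\big)+\log R(K,S)\Big\}^{1/2}. \tag{1.2}
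$$
Here $q_d(\beta)$ is the upper $\beta$ quantile of $\chi^2_d$, the weights $\pi(S)$ are fixed and sum to at most one, and $R(K,S)$ measures how much the search has inflated variances. With normal errors of known variance, the intervals cover the pseudo-true values of all these specifications simultaneously with probability at least $1-\alpha$ (Theorem 3.1).

Formula (1.2) separates adding terms from deleting them. If terms are only added, adaptivity is free: the estimation error is a Brownian motion observed at the successive variances, as it is for a nested list fixed in advance (Theorem 4.1). A single deleted term changes this. A term that was looked at once and then dropped can be used to raise the squared *t*-statistic to about $\log R$. More generally, if $D$ of $J$ terms are deleted with $1\le D=o(J)$, some search attains (1.2) to first order (Theorem 4.2).

The usual central limit theorems do not apply to such searches, because the regressors are arbitrary functions of earlier estimates. For errors with smooth densities and six moments, we bound the relative entropy between the whole record of the search and its normal counterpart (Theorem 3.2). The bound involves the realized leverages and the error in the regression weights. With balanced leverages and accurate weights it permits $o(\sqrt n)$ terms. Beyond that order, or with uncorrected heteroskedasticity, one added term can make the *t*-statistic diverge (Theorem 4.3).

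Simultaneous inference over a given family of models is developed by Berk et al. (2013), Armstrong and Kolesár (2018), Kuchibhotla et al. (2018), and Bachoc, Preinerstorfer, and Steinberger (2020). Other approaches dispense with a list at a different cost. Bi et al. (2017) condition on what the analyst has seen, which leaves no randomness once she has seen the estimate itself. Dwork et al. (2015), Russo and Zou (2016), and Wang, Lei, and Fienberg (2016) add noise to the output. McCloskey and Michaillat (2020) model the researcher's behavior. Under normality, a Scheffé bound remains valid for any search with $K$ terms, but its critical value is always of order $\sqrt K$.

The proofs use several earlier ideas. Milliken and Graybill (1970) showed that regressors built from fitted values can be treated as fixed under normality. For $S=\emptyset$, (1.2) is a boundary of Robbins and Siegmund (1970). Log-determinant bounds are known when *observations* are collected adaptively; see Abbasi-Yadkori, Pál, and Szepesvári (2011), and Lattimore (2023) for a lower bound. Our least favorable search resembles the insider's strategy in Pikovsky and Karatzas (1996). Entropic central limit theorems for fixed projections are due to Artstein et al. (2004) and Bubeck and Ganguly (2018), and the use of conditional scores goes back to Stam (1959).

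Section 2 defines a search and Section 3 gives the coverage results. Section 4 shows that they are sharp, and Section 5 treats an unknown variance. Section 6 contains an illustration and Section 7 concludes. All proofs are in Appendix A.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $|S|$ for the cardinality of $S$, and $a\wedge b=\min(a,b)$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constants. $\mathrm{KL}(P\|Q)$ is relative entropy and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Constants $C$ may change from line to line and depend only on $m$ and $L$ in Assumption 3.1.

## 2 Setup

We condition on the covariates and on any randomness independent of the errors. Thus $Y=\mu+\varepsilon\in\mathbb R^n$ with $\mu$ nonrandom and unrestricted. Until Section 5, the data are scaled so that the working error variance is one. That is, each observation has been divided by a standard deviation that is known or estimated from an independent sample. The true variances $\sigma_i^2=E\varepsilon_i^2$ may differ from one.

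A *term* is a vector $p_j\in\mathbb R^n$ together with a *loading* $\ell_j\in\mathbb R$. For $\theta_0=g_0(x)$, the vector holds the sample values of a function and the loading is its value at $x$. In the partially linear model, the regressor $w$ has loading one and every control has loading zero.

**Assumption 2.1.** (Adaptive search)

(i) The baseline terms $j=1,\dots,\underline K$ are nonrandom and linearly independent, and their loadings are not all zero.

(ii) After $K\ge\underline K$ terms have been tried, the decision to stop, and otherwise the next term $(p_{K+1},\ell_{K+1})$, are Borel functions of $(p_1'Y,\dots,p_K'Y)$. The vector $p_{K+1}$ is not in the span of $p_1,\dots,p_K$.

These inner products determine the coefficients and fitted values of the regression on any subset of the terms tried so far. They also determine differences in residual sums of squares. The rule may be discontinuous and may even depend on $\mu$.

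Let $\overline K$ be the total number of terms tried, and define
$$
\mathcal M=\{(K,S):\ \underline K\le K\le\overline K,\ S\subset\{\underline K+1,\dots,K\}\}.
$$
Specification $(K,S)$ regresses $Y$ on the *retained* terms $j\le K$, $j\notin S$. Its estimator is
$$
\widehat\theta(K,S)=\sum_j\ell_j\widehat\beta_j=a'Y,
$$
where $a=a(K,S)$ is the unique vector in the span of the retained terms with $a'p_j=\ell_j$ for each of them. The pseudo-true value, working variance and *t*-statistic are
$$
\theta(K,S)=a'\mu,\qquad v(K,S)=\|a\|^2,\qquad T(K,S)=a'\varepsilon/\|a\| .
$$
Write $v_0=v(\underline K,\emptyset)>0$ for the baseline variance.

Let $r_k$ be the length of the residual of $p_k$ on all earlier terms, and $r_k(S)$ the length of its residual on the earlier terms outside $S$. Define
$$
V(K,S)=\prod_{k\le K,\ k\notin S}\frac{r_k(S)^2}{r_k^2},\qquad R(K,S)=\frac{v(K,S)}{v_0}\,V(K,S). \tag{2.1}
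$$
Both factors of $R$ are at least one, and $V=1$ if nothing is deleted. If $S=\{j\}$, then $V$ is the variance of $\widehat\beta_j$ in the regression on all $K$ terms, divided by its variance in the regression on the first $j$ terms.

**Remark 2.1** (What the search may not use). Assumption 2.1 excludes individual residuals, and hence residual plots, leave-one-out cross-validation and heteroskedasticity-robust standard errors. Section 5 admits every statistic based on residual sums of squares.

## 3 Inference after an Adaptive Search

Fix $\alpha\in(0,1)$ and weights $\pi(S)\ge0$ with $\sum_S\pi(S)\le1$, and define $c(K,S)$ by (1.2), with $q_d(0)=\infty$. A researcher who commits to deleting nothing takes $\pi(\emptyset)=1$. At the 95% level her critical value is
$$
c=\big\{7.815+2\log(\text{reported s.e.}/\text{baseline s.e.})\big\}^{1/2}. \tag{3.1}
$$

A default choice that allows every deletion is $\pi(\emptyset)=1/2$ and
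$$
\pi(S)=\frac{1/\log_2(J+1)-1/\log_2(J+2)}{2D(D+1)\binom{J-1}{D-1}},\qquad D=|S|\ge1,\quad J=\max S-\underline K. \tag{3.2}
$$
Then $1/\pi(S)\lesssim D^3\log^2(J+2)\binom JD$. Laurent and Massart (2000, Lemma 1) show that
$$
q_d(\beta)\le d+2\sqrt{d\log(1/\beta)}+2\log(1/\beta).
$$
Hence, if $S$ consists of $D$ of the first $J$ added terms and $1\le D=o(J)$,
$$
c(K,S)^2\le(2+o(1))D\log(J/D)+\log R(K,S). \tag{3.3}
$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $\varepsilon\sim N(0,I_n)$. For every nonrandom $S$ and every $x$,*
$$
P\big(T(K,S)^2>x+\log R(K,S)\text{ for some }K\text{ with }(K,S)\in\mathcal M\big)\le P(\chi^2_{|S|+3}>x). \tag{3.4}
$$
*Consequently,*
$$
P\Big(\theta(K,S)\in\big[\widehat\theta(K,S)\pm c(K,S)\sqrt{v(K,S)}\big]\text{ for all }(K,S)\in\mathcal M\Big)\ge1-\alpha. \tag{3.5}
$$

We now replace normality with the following conditions.

**Assumption 3.1.** (Regularity conditions - errors) For an integer $m\ge2$ and a constant $L$:

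(i) The $\varepsilon_i$ are independent, $E\varepsilon_i=0$, and $E|\varepsilon_i|^{2m+2}\le L$.

(ii) Each $\varepsilon_i$ has a positive density $f_i\in C^m(\mathbb R)$, and the derivatives of $\log f_i$ of orders $2,\dots,m$ are bounded by $L$ in absolute value.

(iii) If $m\ge3$, the cumulants of $\varepsilon_i$ of orders $3,\dots,m$ vanish.

The leading case is $m=2$, which allows skewed errors and polynomial tails. Symmetric errors satisfy (iii) with $m=3$.

Let $h_i$ be the leverage of observation $i$ in the regression on all $\overline K$ terms. The leverages are random and observed. Put
$$
\Delta=\sum_{i=1}^n\big\{(\sigma_i^2-1)^2h_i+h_i^m\big\},\qquad\delta_n=E[\Delta\wedge1]. \tag{3.6}
$$
We call $(p_k'Y)_{k\le\overline K}$ the *record* of the search. Let $\mathbb P$ be its law, and let $\mathbb P^*$ be its law under the same $\mu$ and the same rule when $\varepsilon\sim N(0,I_n)$.

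**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold.*

*(a) If $\max_ih_i\le1/2$ for every outcome, then $\mathrm{KL}(\mathbb P\|\mathbb P^*)\le C\,E\Delta$.*

*(b) In general, $\mathrm{TV}(\mathbb P,\mathbb P^*)\le C\delta_n^{1/2}$, and the probability in (3.5) is at least $1-\alpha-C\delta_n^{1/2}$.*

*(c) Let $(\widehat K,\widehat S)\in\mathcal M$ be selected in any way, with estimate $\widehat\theta$, variance $\widehat v$ and finite critical value $\widehat c$. If $\Delta=o_p(1)$ and*
$$
\widehat c\,|\theta(\widehat K,\widehat S)-\theta_0|/\sqrt{\widehat v}=o_p(1), \tag{3.7}
$$
*then $\liminf_{n\to\infty}P\big(\theta_0\in[\widehat\theta\pm\widehat c\sqrt{\widehat v}]\big)\ge1-\alpha$.*

The constants do not depend on $\mu$, the covariates or the search rule. Condition (3.7) is an undersmoothing condition for the reported specification only, as in Kang (2019, Theorem 3.1). It holds trivially if the baseline is correctly specified.

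**Remark 3.1** (Rate conditions). If $\max_ih_i\lesssim\overline K/n$ and $m=2$, then
$$
\Delta\lesssim\overline K\cdot\frac1n\sum_i(\sigma_i^2-1)^2+\frac{\overline K^2}{n}.
$$
Thus $o(\sqrt n)$ terms may be tried if the estimated variance function has mean squared relative error $O_p(n^{-1/2})$. With correct weights and general $m$, the range is $o(n^{1-1/m})$.

**Remark 3.2** (Discrete errors). Some smoothness is necessary. If $\mu=0$, $\varepsilon_i=\pm1$, and the entries of $p_1$ are linearly independent over the rationals, then $p_1'Y$ reveals all the errors. For $m=2$, Assumption 3.1(ii) can always be enforced by adding independent logistic noise to each $y_i$ once, before the search. The logistic density satisfies $|f'|+|f''|\lesssim f$, and convolution preserves this bound.

## 4 The Price of Adding and Deleting Terms

The searches in this section are built with one device. Let $a$ be the current weight vector, $e$ a unit vector orthogonal to the retained terms, and $d\in\mathbb R$. Adding the term
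$$
p=e-d\,a/\|a\|^2,\qquad\ell=0, \tag{4.1}
$$
changes the weight vector to $a+de$. Since the loading is zero, $p$ is an ordinary control in the partially linear model.

We begin with searches that delete nothing. Let $W$ be a standard Brownian motion.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 3.1 hold, and let $b:[1,\infty)\to(0,\infty)$ be continuous. Then*
$$
P\big(|T(K,\emptyset)|\le b(R(K,\emptyset)),\ \underline K\le K\le\overline K\big)\ \ge\ P\big(|W(t)|\le b(t)\sqrt t\ \text{ for all }t\ge1\big)-C\delta_n^{1/2}.
$$
*For standard normal errors the last term can be omitted. In that case the Brownian probability is the infimum of the left side over all $n$ and all nonrandom sequences of terms.*

Under normality, a continuous boundary is therefore valid for all adaptive nested searches exactly when it is valid for all fixed nested lists. By the law of the iterated logarithm, for each $\gamma>0$ the boundary $b(t)^2=b_0+(2+\gamma)\log\log(et)$ is valid if $b_0$ is large enough. The next theorem shows that no such improvement of (1.2) survives deletion.

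**Theorem 4.2.** *Let $\varepsilon\sim N(0,I_n)$ and $\mu=0$. Take any baseline and the weights (3.2). Let $D,J,N,\lambda$ depend on $n$, with $\underline K+J+N\le n$, $\lambda\to\infty$, $\lambda=o(N)$, and either $1\le D=o(J)$ or $D=J=1$.*

*There is a search that adds $J+N$ terms with zero loadings and deletes $D$ of the first $J$, such that the final specification has $\log V=\lambda$ and*
$$
T^2\ge(1-o_p(1))\big\{2D\log(J/D)+\lambda\big\},\qquad T^2\ge(1-o_p(1))\,c^2. \tag{4.2}
$$
*In particular, multiplying the critical value (1.2) by any constant below one makes the coverage tend to zero.*

**Remark 4.1** (Using the visited models as the candidate set). Take $D=J=1$ and $\lambda=\sqrt N$. The researcher runs $N+2$ regressions, so a maximum-*t* critical value over them is $O(\sqrt{\log N})$ by the Bonferroni inequality. Her final *t*-statistic is at least of order $N^{1/4}$, and the coverage tends to zero.

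We next show that both parts of $\Delta$ are needed. The added control resembles the powers of fitted values used by Ramsey (1969).

**Theorem 4.3.** *Let $n=2N(q+1)$. There is a partially linear model with $\mu=0$ and $q+1$ baseline terms with the following property. In each case below, some search adds a single control, has $R=2$ and $\max_ih_i\le1/N$, and gives $\Delta/T^2=O_p(1)$, so that $|T|\to\infty$ in probability.*

*(a) The errors are i.i.d. from a fixed law that satisfies Assumption 3.1, with variance one and nonzero cumulant of order $m+1$, and $q^m/n^{m-1}\to\infty$. Here $\Delta\asymp q^m/n^{m-1}$.*

*(b) The errors are normal, with variance $1+\gamma$ on a suitable half of the sample and $1-\gamma$ on the rest, where $0<\gamma\le1/2$, $q\le N$ and $\gamma^2q\to\infty$. Here $\Delta\asymp\gamma^2q$, and the conclusion also holds for the t-statistic with the Eicker–White standard error.*

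By (b), robust standard errors are no substitute for correct weights after an adaptive search.

## 5 Extension: Unknown Variance

Classical standard errors, $F$-statistics, the coefficient of determination, AIC, BIC and generalized cross-validation are functions of the record and of $Y'Y$. We now let the search use all of them at full precision. Let $\Pi_0$ be the projection on the baseline terms.

**Assumption 5.1.** (Search with goodness-of-fit statistics)

(i) Assumption 2.1 holds, except that the decisions may also depend on $Y'Y$.

(ii) The errors are i.i.d. from a fixed law with unknown variance $\sigma^2$, and Assumption 3.1 holds with $m=2$.

(iii) The baseline contains an intercept, and $\|(I-\Pi_0)\mu\|^2=o(n)$.

(iv) $\sum_ih_i^2=o_p(1)$.

Condition (iii) requires the baseline approximation error to vanish in mean square, at no particular rate.

**Theorem 5.1.** *Under Assumption 5.1,*
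$$
P\big(|T(K,S)|\le\sigma\,c(K,S)\text{ for all }(K,S)\in\mathcal M\big)\ge1-\alpha-o(1).
$$
*The inequality in Theorem 4.1 also holds, with $T/\sigma$ in place of $T$ and error term $o(1)$.*

*Let $\widehat\sigma^2$ be the usual residual variance of the reported specification. If (3.7) holds and $\widehat c^{\,2}\{n^{-1/2}+\|(I-\Pi_0)\mu\|^2/n\}=o_p(1)$, then*
$$
\liminf_{n\to\infty}P\big(\theta_0\in[\widehat\theta\pm\widehat c\,\widehat\sigma\sqrt{\widehat v}]\big)\ge1-\alpha .
$$

## 6 Empirical Illustration

Blomquist and Newey (2002) estimate a wage elasticity under eleven nested specifications, the smallest of which has standard error 0.0104. Treating the list as fixed and the errors as homoskedastic, Kang (2019) obtains the critical value 2.503.

The table applies (3.1), treating the published standard errors as classical ones with a common residual variance. It illustrates the calculation only, since Assumption 5.1 cannot be checked from the published numbers.

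| Specification | Estimate | S.e. | Fixed list | $c$ in (3.1) | No list |
|---|---|---|---|---|---|
| 5 | 0.0543 | 0.0151 | [0.0165, 0.0921] | 2.93 | [0.010, 0.098] |
| 6 | 0.0659 | 0.0197 | [0.0166, 0.1152] | 3.02 | [0.006, 0.125] |
| 7 | 0.0628 | 0.0223 | [0.0070, 0.1186] | 3.06 | [−0.005, 0.131] |

Allowing every added term to have been suggested by earlier estimates lengthens these intervals by 17 to 22 percent.

## 7 Conclusion

Under the conditions of this paper, inference after specification search does not require a candidate set. It requires a log of the terms tried, in order. The correction depends on the growth of the standard error, on the number and position of the deleted terms, and on their collinearity with terms added later.

Three questions remain open: searches that use leave-one-out statistics, regression weights estimated from the same sample, and instrumental variables.

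## Appendix A: Proofs

### A.1 Preliminaries and Useful Lemmas

An *adaptive frame* on $\mathbb R^N$ is a family of Borel maps $e_k=e_k(\eta_1,\dots,\eta_{k-1})$, $k\le N$, whose values are orthonormal for every $\eta\in\mathbb R^N$. Each $x$ can be written uniquely as $x=\sum_k\eta_ke_k$, with the coordinates $\eta_k=e_k'x$ found recursively. A vector field is *predictable* if it has the form $U(x)=\sum_kd_k(\eta_1,\dots,\eta_{k-1})e_k$ with Borel coefficients $d_k$.

A search defines an adaptive frame for $\varepsilon$. Apply Gram–Schmidt to $p_1,\dots,p_{\overline K}$, and complete the basis using the coordinate vectors. Write $\eta_k=e_k'\varepsilon$ and $\mathcal F_k=\sigma(\eta_1,\dots,\eta_k)$. Since $\mu$ is nonrandom, $\overline K$ is a stopping time and the record generates $\mathcal F=\mathcal F_{\overline K}$.

**Lemma 1.** *(i) The map $x\mapsto\eta$ preserves the norm and Lebesgue measure, and hence the law $N(0,I)$. This remains true if the $e_k$ also depend on $\|x\|$.*

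*(ii) If $x$ has density $f$, then given $\eta_1,\dots,\eta_k$ it has density proportional to $f$ on the affine space $\{z:e_j'z=\eta_j,\ j\le k\}$.*

*(iii) If $U$ is predictable, then $x\mapsto x+U(x)$ is a bijection that preserves Lebesgue measure.*

*Proof.* (i) Let $x$ be uniform on a sphere centered at zero. Suppose that, given $\eta_1,\dots,\eta_k$, the remaining component of $x$ is uniform on a sphere in the orthogonal complement of $e_1,\dots,e_k$. Then $e_{k+1}$ is a fixed direction in that complement. So $\eta_{k+1}$ has the same conditional law as for the standard basis, and the supposition holds for $k+1$. By induction, $\eta$ is uniform on the same sphere as $x$. Now integrate over the radius.

(ii) By (i), $\eta$ has density $f(x(\eta))$. Fix its first $k$ coordinates and apply (i) in the orthogonal complement.

(iii) The map $\eta_k^+=\eta_k+d_k(\eta_1,\dots,\eta_{k-1})$ is triangular. It is a bijection and preserves measure by Fubini's theorem. Each $e_k$ is a function of $\eta_1^+,\dots,\eta_{k-1}^+$. Hence $\eta^+$ is the coordinate vector of $x+U=\sum_k\eta_k^+e_k$ in another adaptive frame. Apply (i) to both frames. ∎

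**Lemma 2.** *Let $x$ have a positive product density $f=\prod_jf_j$ with $|(\log f_j)''|\le L$. Let $\rho=-\nabla\log f$, let $U$ be predictable, and put $A=U'\rho$. For $p\ge2$,*
$$
E|A|^p\le(Cp)^{p/2}E\|U\|^p. \tag{A.1}
$$
*If $\|U\|\le1$ and $1\le r\le m$, then $E[|A|^{2r}e^{2|A|}]\le C\,E\|U\|^{2r}$.*

*Proof.* Taylor's theorem gives
$$
f(x-tU)/f(x)\ge\exp(tA-Lt^2\|U\|^2/2).
$$
The left side has mean one by Lemma 1(iii), and equals one on $\{U=0\}$. If $\|U\|\le u$ and $P(U\ne0)>0$, it follows that $E[e^{tA}\mid U\ne0]\le e^{Lt^2u^2/2}$ for all $t$. Therefore, whenever $\|U\|\le u$,
$$
E|A|^{2p}\le(Cp)^pu^{2p}P(U\ne0). \tag{A.2}
$$

For general $U$, put $\kappa=\|U\|^2$. For $j\in\mathbb Z$, let $U_j$ be the sum of those $d_ke_k$ for which $2^{j-1}<d_1^2+\dots+d_k^2\le2^j$. Then $U_j$ is predictable, $\|U_j\|^2\le2^j$, and $U_j=0$ unless $\kappa>2^{j-1}$. With $A_j=U_j'\rho$, summing a geometric series gives
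$$
|A|\le C\kappa^{1/4}\sup_j2^{-j/4}|A_j|.
$$
By the Cauchy–Schwarz inequality and (A.2),
$$
E|A|^p\le C^p(E\kappa^{p/2})^{1/2}\Big\{(Cp)^p\sum_j2^{jp/2}P(\kappa>2^{j-1})\Big\}^{1/2}\le(Cp)^{p/2}E\kappa^{p/2}.
$$

For the last claim, expand the exponential and apply (A.1) to each power. The resulting series $\sum_l2^l\{C(2r+l)\}^{r+l/2}/l!$ converges. ∎

The next lemma bounds what a search can learn about a single error.

**Lemma 3.** *Suppose that Assumptions 2.1 and 3.1 hold and that $h_i\le1/2$ for every outcome. Let $r\in\{1,\dots,m\}$, and let $s$ satisfy $E[s(\varepsilon_i)\varepsilon_i^l]=0$ for $l=0,\dots,r-1$. Then*
$$
E\big(E[s(\varepsilon_i)\mid\mathcal F]\big)^2\le C\,E\big[s(\varepsilon_i)^2(1+|\varepsilon_i|)^{2r}\big]\,Eh_i^r .
$$

*Proof.* A superscript $-$ denotes removal of coordinate $i$. Write $E_x$ and $P_x$ for integration over $\varepsilon^-$ with $\varepsilon_i=x$. Let $Z$ be a bounded function of the record with $EZ^2\le1$. By duality, it suffices to bound $E[Zs(\varepsilon_i)]$.

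*Step 1: offsetting a change in $\varepsilon_i$.* Since $h_i<1$, the vectors $p_k^-$ are linearly independent. Let $U_K$ be the vector in the span of $p_1^-,\dots,p_K^-$ with $(p_k^-)'U_K=p_{ki}$ for all $k\le K$. Put $U=U_{\overline K}$. The Sherman–Morrison formula gives
$$
\kappa:=\|U\|^2=h_i/(1-h_i)\le2h_i .
$$

For fixed $x$, Gram–Schmidt applied to the $p_k^-$ gives an adaptive frame for $\varepsilon^-$. The increment $U_K-U_{K-1}$ is a multiple of the $K$th frame vector and is determined by the earlier coordinates. So $U$ is predictable.

The error vectors $(x,\varepsilon^-)$ and $(x+t,\varepsilon^--tU)$ have the same inner product with each of $p_1,\dots,p_{\overline K}$. By induction over the steps, they produce the same record. Lemma 1(iii) then yields
$$
E_{x+t}Z=E_x[Z\Lambda_t],\qquad\Lambda_t=f^-(\varepsilon^--tU)/f^-(\varepsilon^-), \tag{A.3}
$$
where $f^-$ is the density of $\varepsilon^-$.

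*Step 2: polynomial approximation.* Fix $t$, and put
$$
A=-U'\nabla\log f^-(\varepsilon^-),\qquad G=|A|+\kappa^{1/2},\qquad B=\{t^2\kappa>1\}.
$$
The function $u\mapsto\log\Lambda_u$ has derivative $A$ at zero. Its derivative of order $l\in\{2,\dots,m\}$ is bounded by $L\kappa^{l/2}$. On $B^c$ and for $|u|\le|t|$, its derivative of order $l\le m$ is therefore bounded by $CG^l$, and $\Lambda_u\le Ce^{|tA|}$.

Let $Q_t$ be the Taylor polynomial of $\Lambda_t$ at zero of degree $r-1$. Since $|t|G>1$ on $B$,
$$
|\Lambda_t-Q_t|\le C(|t|G)^re^{|tA|}\ \text{ on }B^c,\qquad|Q_t|\le C(|t|G)^r\ \text{ on }B. \tag{A.4}
$$

Now stop the search just before $t^2\|U_K\|^2$ would exceed one, and mark the stopped quantities with a circle. The stopped record determines $B$, and $A=A^\circ$ on $B^c$. Lemma 2 applied to $tU^\circ$ gives
$$
E_x\big[|tA^\circ|^{2r}e^{2|tA^\circ|}\big]\le Ct^{2r}E_x\kappa^r .
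$$
For $z\ge0$ we have $e^{2z}\le e^2+z^{2r}e^{2z}$. Together with (A.4) and (A.1), this gives
$$
E_x\big(\Lambda_t1_{B^c}-Q_t\big)^2\le Ct^{2r}E_x\kappa^r .
$$
Identity (A.3) also holds for the stopped search, and $P_x(B)\le t^{2r}E_x\kappa^r$. Hence
$$
P_{x+t}(B)=E_x[1_B\Lambda_t^\circ]\le C\,E_x\big[1_Be^{|tA^\circ|}\big]\le Ct^{2r}E_x\kappa^r .
$$
Apply (A.3) to $Z1_{B^c}$, and use the Cauchy–Schwarz inequality with the last two displays. We obtain
$$
\big|E_{x+t}Z-E_x[ZQ_t]\big|\le C|t|^r(E_x\kappa^r)^{1/2}\big\{(E_xZ^2)^{1/2}+(E_{x+t}Z^2)^{1/2}\big\}. \tag{A.5}
$$

*Step 3: integration.* By Markov's inequality, there is an $x$ with
$$
|x|\le2\sigma_i,\qquad E_xZ^2\le4,\qquad E_x\kappa^r\le4E\kappa^r,
$$
because each condition fails with $f_i$-probability at most $1/4$. The function $t\mapsto E_x[ZQ_t]$ is a polynomial of degree less than $r$, so it integrates to zero against $s(x+t)f_i(x+t)$. Integrating (A.5) and using the Cauchy–Schwarz inequality gives
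$$
|E[Zs(\varepsilon_i)]|\le C(E\kappa^r)^{1/2}\big(E[s(\varepsilon_i)^2|\varepsilon_i-x|^{2r}]\big)^{1/2}.
$$
Since $|x|\le C$ and $\kappa\le2h_i$, the lemma follows. ∎

### A.2 Proofs of the Main Results

#### A.2.1 Proof of Theorem 3.1

By Lemma 1, the $\eta_k$ are i.i.d. standard normal. Fix $S$. At step $k$, let $a_k,v_k,T_k,R_k$ refer to the specification $(k,S\cap\{1,\dots,k\})$, and put $M_k=a_k'\varepsilon$.

For $k\notin S$, let $\tilde e_k$ be the normalized residual of $p_k$ on the earlier retained terms, and put $\tilde\eta_k=\tilde e_k'\varepsilon$. The difference $a_k-a_{k-1}$ lies in the retained span and is orthogonal to the earlier retained terms. So it equals $d_k\tilde e_k$ for a scalar $d_k$, and
$$
M_k=M_{k-1}+d_k\tilde\eta_k,\qquad v_k=v_{k-1}+d_k^2,\qquad\tilde\eta_k=\nu_k+s_k\eta_k .
$$
Here $s_k=r_k/r_k(S)>0$, and $d_k,\nu_k,s_k$ are $\mathcal F_{k-1}$-measurable.

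For $\underline K\le K\le\overline K$, define
$$
X_K=T_K^2-\log R_K+\sum_{k\le K}\eta_k^2-\sum_{k\le K,\ k\notin S}\tilde\eta_k^2 .
$$
The two sums are the squared lengths of the projections of $\varepsilon$ on all terms and on the retained terms. Hence $X_K\ge T_K^2-\log R_K$. Also $X_{\underline K}=T_{\underline K}^2\sim\chi^2_1$.

If $k\in S$, then $X_k=X_{k-1}+\eta_k^2$. If $k\notin S$, write $M=M_{k-1}$, $v=v_{k-1}$ and $d=d_k$. We use the identity
$$
\frac{(M+dz)^2}{v+d^2}-\frac{M^2}{v}-z^2=-\frac{(vz-dM)^2}{v(v+d^2)} .
$$
Substituting $z=\nu_k+s_k\eta_k$ in the integral over $\eta_k$ gives
$$
E\big[e^{(X_k-X_{k-1})/2}\mid\mathcal F_{k-1}\big]=\int\sqrt{\frac{v}{2\pi(v+d^2)}}\exp\Big\{-\frac{(vz-dM)^2}{2v(v+d^2)}\Big\}dz=1. \tag{A.6}
$$

Since $P(\chi_2^2>z)=1\wedge e^{-z/2}$, we have for $j\ge0$
$$
H_j(z):=P(\chi^2_{j+2}>x-z)=E\big[1\wedge e^{(z+\chi_j^2-x)/2}\big]. \tag{A.7}
$$
This is a concave function of $e^{z/2}$.

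Let $j(K)$ be the number of elements of $S$ above $K$. The process $H_{j(K)}(X_K)$, stopped at $\overline K$, is a supermartingale with values in $[0,1]$. At a step outside $S$, this follows from (A.6) and Jensen's inequality. At a step in $S$, it follows from $EH_{j-1}(z+\chi_1^2)=H_j(z)$.

The process has initial mean $P(\chi^2_{|S|+3}>x)$, and it reaches one on the event in (3.4). The maximal inequality for nonnegative supermartingales proves (3.4). Taking $x=q_{|S|+3}(\alpha\pi(S))$ and summing over $S$ proves (3.5). ∎

By (A.7), lowering $x$ by $\gamma\ge0$ multiplies the right side of (3.4) by at most $e^{\gamma/2}$. Under normality we therefore also have
$$
P\big(T(K,S)^2\le c(K,S)^2-\gamma\text{ for all }(K,S)\in\mathcal M\big)\ge1-\alpha e^{\gamma/2}. \tag{A.8}
$$

#### A.2.2 Proof of Theorem 3.2

(a) Let $f=\prod_if_i$, $\rho=-\nabla\log f$ and $s=\rho(\varepsilon)-\varepsilon$. Lemma 2 with constant $U$ shows that each moment of $\rho_i(\varepsilon_i)$ is bounded uniformly in $i$.

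By Lemma 1(ii), the conditional density of $\eta_k$ given $\mathcal F_{k-1}$ is
$$
g_k(t)\propto\int_{z\perp e_1,\dots,e_k}f\Big(\sum_{j<k}\eta_je_j+te_k+z\Big)dz .
$$
Since $E\|\rho\|<\infty$, the gradient of $f$ is integrable on almost every conditioning space. So $g_k$ is absolutely continuous and may be differentiated under the integral. This gives
$$
-g_k'(\eta_k)/g_k(\eta_k)-\eta_k=E[e_k's\mid\mathcal F_k].
$$

The Gaussian logarithmic Sobolev inequality (Stam 1959; Gross 1975) states that $\mathrm{KL}(g\|N(0,1))\le\frac12\int(g'/g+t)^2g\,dt$ for an absolutely continuous density $g$. Put $\bar s=E[s\mid\mathcal F]$. On $\{k\le\overline K\}\in\mathcal F_{k-1}$, we have $E[e_k's\mid\mathcal F_k]=E[e_k'\bar s\mid\mathcal F_k]$. The chain rule for relative entropy, followed by Jensen's and Bessel's inequalities, gives
$$
\mathrm{KL}(\mathbb P\|\mathbb P^*)\le\tfrac12E\sum_{k\le\overline K}\big(E[e_k'\bar s\mid\mathcal F_k]\big)^2\le\tfrac12E\sum_{k\le\overline K}(e_k'\bar s)^2\le\tfrac12\sum_iE\bar s_i^2 . \tag{A.9}
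$$

Integration by parts gives $E\rho_i=0$ and $E[\rho_i\varepsilon_i^l]=lE\varepsilon_i^{l-1}$ for $1\le l<m$. In particular $1\le\sigma_i^2E\rho_i^2$, so $\sigma_i$ is bounded away from zero. Write
$$
s_i=(\rho_i-\varepsilon_i/\sigma_i^2)+(\sigma_i^{-2}-1)\varepsilon_i .
$$
The first $m$ moments of $\varepsilon_i$ equal those of $N(0,\sigma_i^2)$. Hence the first part is orthogonal to all polynomials of degree below $m$. The second part has mean zero. Apply Lemma 3 to the two parts with $r=m$ and $r=1$, bounding the moment factors by Hölder's inequality and Assumption 3.1(i). We obtain
$$
E\bar s_i^2\le C\big\{Eh_i^m+(\sigma_i^2-1)^2Eh_i\big\},
$$
and (A.9) proves (a).

(b) The value of $\Delta$ increases as terms are added. If it exceeds $2^{-m}$ at the baseline, the claim is trivial. Otherwise, stop the search before $\Delta$ would exceed $2^{-m}$. The stopped search has $h_i\le1/2$, and its value of (3.6) is at most $\Delta\wedge1$.

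For any $B\in\mathcal F$, the stopped record determines $B\cap\{\Delta\le2^{-m}\}$. By (a) and Pinsker's inequality,
$$
\mathbb P(B)\le\mathbb P^*(B)+C\delta_n^{1/2}+P(\Delta>2^{-m})\le\mathbb P^*(B)+C\delta_n^{1/2}.
$$
The event in (3.5) belongs to $\mathcal F$, so the coverage bound follows.

(c) Here $\delta_n\to0$. By (b), (A.8) holds up to $o(1)$ for each $\gamma>0$. Let $\beta=|\theta(\widehat K,\widehat S)-\theta_0|/\sqrt{\widehat v}$. On the event in (A.8),
$$
(\widehat\theta-\theta_0)^2/\widehat v\le\widehat c^{\,2}-\gamma+2\widehat c\beta+\beta^2 .
$$
The last two terms are $o_p(1)$ by (3.7), since $\widehat c^{\,2}\ge q_3(\alpha)>0$. Let $n\to\infty$ and then $\gamma\to0$. ∎

#### A.2.3 Proof of Theorem 4.1

By Theorem 3.2(b), it suffices to treat standard normal errors. With $S=\emptyset$, the representation in Section A.2.1 becomes
$$
M_K=\sum_{k\le K}d_k\eta_k,\qquad v_K=\sum_{k\le K}d_k^2,
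$$
where $d_k$ is a function of $\eta_1,\dots,\eta_{k-1}$. Put $t_K=\sum_{k\le K}d_k^2/v(\underline K,\emptyset)$, which equals $R(K,\emptyset)$ for $K\ge\underline K$.

We can generate the $\eta_k$ recursively from a Brownian motion. If $d_k\ne0$, set
$$
\eta_k=v(\underline K,\emptyset)^{1/2}\{W(t_k)-W(t_{k-1})\}/d_k .
$$
Otherwise, let $\eta_k$ be an independent standard normal variable. In the Brownian filtration enlarged by these extra variables, $t_{k-1}$ is a stopping time at which $t_k$ is already known. By the strong Markov property, the $\eta_k$ are i.i.d. standard normal. In this construction $T(K,\emptyset)=W(t_K)/\sqrt{t_K}$, which proves the inequality.

By (4.1), any finite grid in $[1,\infty)$ that starts at one arises from a nonrandom sequence of terms. Let the grids increase to a dense set. The continuity of $W$ and $b$ gives the last claim. ∎

#### A.2.4 Proof of Theorem 4.2

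Choose nonrandom orthonormal vectors $z_1,\dots,z_{J+N}$ orthogonal to the baseline. The variables $\zeta_j=z_j'Y$ are i.i.d. standard normal.

*First stage.* Try $z_1,\dots,z_J$ with zero loadings, and delete the $D$ terms with the largest $|\zeta_j|$. The weight vector does not change. With sums over the deleted terms, put
$$
Z_0=\Big(\sum\zeta_j^2\Big)^{1/2},\qquad u_0=\sum\zeta_jz_j/Z_0 ,
$$
so that $Z_0=u_0'Y$.

If $D=o(J)$ and $0<\gamma<2$, the number of $j\le J$ with $\zeta_j^2>(2-\gamma)\log(J/D)$ is binomial, and its mean divided by $D$ tends to infinity. Hence
$$
Z_0^2\ge(2-o_p(1))D\log(J/D). \tag{A.10}
$$
This bound is trivial if $D=J=1$.

*Second stage.* Let $\tau=1-e^{-\lambda/N}$, so that $N\tau/\lambda\to1$. For $k=1,\dots,N$, define
$$
\tilde e_k=\sqrt\tau\,u_{k-1}+\sqrt{1-\tau}\,z_{J+k},\qquad u_k=\sqrt{1-\tau}\,u_{k-1}-\sqrt\tau\,z_{J+k},\qquad Z_k=u_k'Y .
$$
The vectors $\tilde e_1,\dots,\tilde e_k,u_k$ are orthonormal. They are orthogonal to the baseline and to the retained first-stage terms. At step $k$, add the term (4.1) with $e=\tilde e_k$ and $d=\sqrt{v_0\tau}\,Z_{k-1}$.

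The terms tried before this step span the baseline and $z_1,\dots,z_{J+k-1}$. So $Z_{k-1}$ is known, and Assumption 2.1 holds. The new term has squared residual length one on the earlier retained terms and $1-\tau$ on all earlier terms. Thus $\log V=-N\log(1-\tau)=\lambda$.

*The final statistic.* Let $T_0$ be the baseline *t*-statistic, and put
$$
H=\tau\sum_{k=1}^NZ_{k-1}^2,\qquad B=\sqrt{\tau(1-\tau)}\sum_{k=1}^NZ_{k-1}\zeta_{J+k}.
$$
The final specification has
$$
v=v_0(1+H),\qquad T=(T_0+H+B)/\sqrt{1+H}.
$$
Squaring the recursion for $Z_k$ and summing gives
$$
H=Z_0^2-Z_N^2+\tau\sum_{k=1}^N\zeta_{J+k}^2-2B .
$$

Conditionally on the first stage, $EZ_k^2\le1+(1-\tau)^kZ_0^2$. It follows that $EB^2\le Z_0^2+N\tau$ and $EZ_N^2\le1+e^{-\lambda}Z_0^2$. Since $\lambda\to\infty$, both $B$ and $Z_N^2$ are $o_p(Z_0^2+\lambda)$. Also $\tau\sum_k\zeta_{J+k}^2=(1+o_p(1))\lambda$. Therefore both $H$ and $T^2$ equal $(1+o_p(1))(Z_0^2+\lambda)$.

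With (A.10), this proves the first bound in (4.2). Moreover,
$$
\log R=\lambda+\log(1+H)=\lambda+o_p(T^2).
$$
The second bound now follows from (3.3), or from $c^2=O(1)+\log R$ when $D=J=1$. ∎

#### A.2.5 Proof of Theorem 4.3

Divide the sample into cells $0,\dots,q$, each with two halves of size $N$. Let $w$ be the indicator of cell 0, scaled to unit length. For $j\ge1$, let $b_j$ and $\tilde b_j$ vanish outside cell $j$. On its two halves, let them take the values $(1,2)/\sqrt{5N}$ and $(2,-1)/\sqrt{5N}$, respectively. All these vectors are orthonormal.

The baseline consists of $w$ and the controls $b_1,\dots,b_q$. Put $\zeta_j=b_j'Y$ and $\tilde\zeta_j=\tilde b_j'Y$. Take $r=m$ in case (a) and $r=1$ in case (b). Add the control $w-u$, where
$$
u=\sum_j\zeta_j^r\tilde b_j\Big/\Big(\sum_j\zeta_j^{2r}\Big)^{1/2}.
$$
The weight vector becomes $w+u$, so $R=2$ and $T=(w+u)'\varepsilon/\sqrt2$. The leverages are at most $1/N$ and sum to $q+2$. This gives the stated orders of $\Delta$.

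In case (a), expand $E[\zeta_j^m\tilde\zeta_j]$ in joint cumulants. A block of size $l\le m$ that contains $\tilde\zeta_j$ contributes zero. This follows from centering if $l=1$, from orthogonality if $l=2$, and from Assumption 3.1(iii) otherwise. Writing $\kappa_{m+1}$ for the cumulant of order $m+1$, we get
$$
E[\zeta_j^m\tilde\zeta_j]=\kappa_{m+1}N(2-2^m)(5N)^{-(m+1)/2}.
$$
In case (b), put the variance $1+\gamma$ on the first half of each cell. Then $E[\zeta_j\tilde\zeta_j]=4\gamma/5$.

In both cases, $|E[\zeta_j^r\tilde\zeta_j]|\asymp(\Delta/q)^{1/2}$. The cells are independent, and the moments of $\zeta_j$ and $\tilde\zeta_j$ of order $2r+2$ are bounded by Rosenthal's inequality. Hence
$$
\sum_j\zeta_j^r\tilde\zeta_j=qE[\zeta_1^r\tilde\zeta_1]+O_p(\sqrt q),\qquad\sum_j\zeta_j^{2r}=O_p(q).
$$
Since $\Delta\to\infty$ and $w'\varepsilon=O_p(1)$, we obtain $\Delta/T^2=O_p(1)$.

In case (b), the Eicker–White variance $\sum_i(w_i+u_i)^2\widehat\varepsilon_i^2$ is at most $2/N$ times the largest residual sum of squares in a cell. The squared length of the fitted vector is at most $(w'\varepsilon)^2+\sum_j(\zeta_j^2+\tilde\zeta_j^2)=O_p(q)$. The largest sum of squared errors in a cell is $O_p(N)$, by Chebyshev's inequality and $q\le N$. So this variance is $O_p(1)$, and the last claim follows. ∎

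#### A.2.6 Proof of Theorem 5.1

Rescale so that $\sigma=1$. Choose $\gamma_n\to0$ with $P(\sum_ih_i^2>\gamma_n)\to0$, and stop the search before $\sum_ih_i^2$ would exceed $\gamma_n$. This changes the search with vanishing probability and ensures $\overline K\le\sqrt{n\gamma_n}$.

Put $\kappa_3=E\varepsilon_i^3$ and $\psi(x)=x^2-1-\kappa_3x$. Then $\psi$ is orthogonal to $1$ and $x$ under the error law, and $\omega=E\psi(\varepsilon_i)^2>0$. Define
$$
\xi=\frac{\|(I-\Pi_0)Y\|^2-\|(I-\Pi_0)\mu\|^2-n-\kappa_3\sum_i\varepsilon_i}{\sqrt n}=\frac1{\sqrt n}\sum_i\psi(\varepsilon_i)+o_p(1).
$$
The last equality uses Assumption 5.1(iii) and $\underline K=o(\sqrt n)$.

Because of the intercept, the baseline record determines $\sum_i\varepsilon_i$. Given that record, $\xi$ and $Y'Y$ therefore determine each other. For $u\in\mathbb R$, let $\mathcal S^u$ be the search that acts as if $\xi=u$, stopping at once if the implied value of $Y'Y$ is negative. It satisfies Assumption 2.1. Let $\mathcal F^u$ be generated by its record. We fix $u$ in Steps 1 and 2.

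*Step 1: the law of $\xi$ given $\mathcal F^u$ converges weakly to $N(0,\omega)$ in probability.* Let $\tilde\psi\in C_c^\infty$ be orthogonal to $1$ and $x$, with variance $\tilde\omega$. Put $\tilde\xi=n^{-1/2}\sum_i\tilde\psi(\varepsilon_i)$.

Fix $t$ and multiply the error density by $1+t\tilde\psi/\sqrt n$. For large $n$, the new density satisfies Assumption 3.1 with a fixed constant and has variance $1+O(n^{-1/2})$. By Theorem 3.2(b), the laws of the record under the old and new densities are both within $o(1)$ of $\mathbb P^*$. Thus the likelihood ratio $L_t=\prod_i\{1+t\tilde\psi(\varepsilon_i)/\sqrt n\}$ satisfies
$$
E\big|E[L_t\mid\mathcal F^u]-1\big|\to0 .
$$

The difference $L_t-\exp(t\tilde\xi-t^2\tilde\omega/2)$ tends to zero in probability and is bounded in $L^2$. So it tends to zero in $L^1$, and
$$
E[e^{t\tilde\xi}\mid\mathcal F^u]\to e^{t^2\tilde\omega/2}\quad\text{in probability}.
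$$
Along subsequences, this holds almost surely for all rational $t$. Hence the conditional law of $\tilde\xi$ converges to $N(0,\tilde\omega)$ in probability. Such functions $\tilde\psi$ are dense in the orthogonal complement of $\{1,x\}$. Approximating $\psi$ in $L^2$ completes the step.

*Step 2: the conditional density converges at $u$.* Let $\Pi$ be the projection on all terms of $\mathcal S^u$, and let $\varrho=\|(I-\Pi)Y\|$. Then $\varrho^2=\varrho_0^2+\sqrt n\,\xi$, where
$$
\varrho_0^2=\|(I-\Pi_0)\mu\|^2+n+\kappa_3\sum_i\varepsilon_i-\|(\Pi-\Pi_0)Y\|^2
$$
is $\mathcal F^u$-measurable. Under normality, $E\|\Pi\varepsilon\|^2=E\overline K$. So Theorem 3.2(b) gives $\|\Pi\varepsilon\|^2=o_p(\sqrt n)$. It follows that $\varrho_0^2/n\to1$ in probability and $\varrho-\varrho_0=\xi/2+o_p(1)$.

By Lemma 1(ii), the conditional density of $\varrho$ is proportional to
$$
\varrho^{\,n-\overline K-1}\int f(\Pi Y-\mu+\varrho z)\,dz, \tag{A.11}
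$$
where $z$ ranges over the unit sphere orthogonal to all terms. The logarithm of each integrand has second derivative at least $-L$ in $\varrho$. The logarithm of the first factor has second derivative at least $-2$ when $\varrho^2\ge n/2$.

Let $g_n$ be the conditional density of $\varrho-\varrho_0$. Mixtures of log-convex functions are log-convex. So, with probability tending to one, $g_n(t)e^{(L+2)t^2/2}$ is convex on any fixed bounded interval. Convex functions that converge weakly to a continuous function converge locally uniformly. By Step 1, $g_n$ therefore converges locally uniformly, in probability, to the $N(0,\omega/4)$ density.

Let $g^u$ be the conditional density of $\xi$ obtained from (A.11) by a change of variables, and let $\varphi_\omega$ be the $N(0,\omega)$ density. We have shown that $g^u(u)\to\varphi_\omega(u)$ in probability.

*Step 3: the actual search.* Represent records by the coordinates $(e_k'Y)_{k\le\overline K}$. By the norm-dependent part of Lemma 1(i), the full coordinate map of the actual search preserves Lebesgue measure. Use polar coordinates for its last $n-\overline K$ entries. The joint density of the record and $\varrho$ is then (A.11), where $\Pi$ is the projection selected at that record and that value of $Y'Y$.

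The same formula holds for $\mathcal S^u$, and the two searches make the same decisions at points where $\xi=u$. Hence the joint density of $\xi$ and the actual record at $(u,z)$ is
$$
p^u(z)\,g^u(u\mid z),
$$
where $p^u$ is the density of the record of $\mathcal S^u$.

Let $p^{*u}$ be the corresponding density under normal errors. For each $u$, Theorem 3.2(b) and Step 2 give
$$
\int\min\big\{p^u(z)g^u(u\mid z),\ \varphi_\omega(u)p^{*u}(z)\big\}dz\to\varphi_\omega(u).
$$
The integral is at most $\varphi_\omega(u)$, so dominated convergence applies in $u$. The joint law of $\xi$ and the record is thus within $o(1)$, in total variation, of the law with density $\varphi_\omega(u)p^{*u}(z)$.

Under that law, given $\xi=u$, the record comes from a search satisfying Assumption 2.1 with normal errors. Therefore (3.5), (A.8) and the bound in Theorem 4.1 hold up to $o(1)$. Likewise, $\|\Pi\varepsilon\|^2=o_p(\sqrt n)$ for the actual search.

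Finally, every residual sum of squares in $\mathcal M$ lies between $\|(I-\Pi)Y\|^2$ and $\|(I-\Pi_0)Y\|^2$. Hence
$$
\widehat\sigma^2=1+O_p\big(n^{-1/2}+\|(I-\Pi_0)\mu\|^2/n\big),
$$
and so $\widehat c^{\,2}\widehat\sigma^2=\widehat c^{\,2}+o_p(1)$. The argument for Theorem 3.2(c) gives the last claim. ∎
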